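\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\RR}{\mathcal R}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}

\title[A short proof of identifiability for tree-child networks]{A short proof
that tree-child networks are identifiable under the recombination-mutation model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A class of phylogenetic networks is identifiable if different networks in it
generate different distributions of sequence alignments. Francis and Moulton
proved this, under a recombination-mutation model with a suitably chosen
recombination probability $p$, for tree-child networks with a given number of
reticulations, none adjacent to the root. We give a short and self-contained
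proof based on two observations. First, if two tree-child networks have the
same embedded spanning trees, then all isomorphisms between those trees are
one and the same map, and this map is an isomorphism of the networks. Second,
the effect of recombination can be cancelled exactly, because the inverse of
the transition matrix is a polynomial in that matrix. The proof works for
every $p\neq\frac12$, and the number of reticulations need not be given.
\end{abstract}

\maketitle

\section{Introduction}

When sequences recombine, different sites of an alignment may evolve along
different trees, and a phylogenetic network records these trees in a single
graph. Before trying to infer such a network, one would like to know that it is
\emph{identifiable}, that is, determined by the distribution of the alignments
it generates. For models with independent sites this has been studied mainly
for networks with restricted cycle structure (see e.g.\ \cite{GL,BHIM}).

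Francis and Moulton \cite{FM} considered a model $RM(\mu,p)$, derived from
Thatte's model for pedigrees \cite{Thatte}, in which mutations are governed by
a parameter $\mu$ and each reticulation switches parent between consecutive
sites with probability $p$. Their main result \cite[Corollary 6.3]{FM} is that
tree-child networks with a given number of reticulations, none adjacent to the
root, are identifiable under this model. The value of $p$ is supplied by the
proof: the statements from which the result is deduced
\cite[Theorem 6.1, Corollary 6.2]{FM} assert that a suitable $p$ exists.

Their argument has two stages. The distribution is shown to determine the set
of embedded spanning trees, by expanding the likelihood over recombination
histories, applying Thatte's concentration estimates to long alignments, and
taking $p$ so small that recombination is an error term. The trees are shown
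to be distinct, and to determine the network, by two inductions on cherries
and reticulated cherries. These rest on a structure theorem of Bordewich and
Semple \cite{BS} and on a case analysis that detects the cherries in the trees.

In this paper we keep the two stages and replace the argument for each. In the
combinatorial stage we never reduce the networks. We show that there is only
one map that can carry a spanning tree of the first network to a spanning tree
of the second, essentially because a vertex has at most three neighbours. In
the probabilistic stage we make no estimates, and remove recombination exactly
by means of the Cayley--Hamilton theorem. The outcome,
Corollary~\ref{c:main}, is the theorem of Francis and Moulton for every
$p\ne\frac12$, with no condition on the number of reticulations.

Several ingredients of the probabilistic stage are known. Thatte \cite{Thatte}
pointed out that his model is a hidden Markov model. Writing the probabilities
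of such a model as matrix products, comparing two models through their direct
sum, and bounding the length needed by a dimension count are all standard
\cite{BK,Jaeger,Tzeng}. The closest general result is due to Alexandrovich,
Holzmann and Leister \cite{AHL}. Building on \cite{AMR} and on Kruskal's
theorem for three-way arrays, they identify all parameters of an ergodic hidden
Markov model with invertible transition matrix and distinct emission
distributions. We need only the \emph{set} of emission distributions, and this
can be recovered in a few lines. None of the results just mentioned is assumed
below.

The paper is arranged as follows. Section~\ref{s:prelim} fixes terminology, and
Section~\ref{s:tc} recovers a tree-child network from its embedded spanning
trees (Theorem~\ref{t:match}). Sections~\ref{s:tree} and~\ref{s:net} describe
the model on trees and on networks. In Section~\ref{s:main} we recover the
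trees from the distribution (Theorem~\ref{t:trees}) and deduce
identifiability. Section~\ref{s:disc} comments on the hypotheses.

\section{Preliminaries}\label{s:prelim}

Our terminology is that of \cite{FM}. Throughout, $X$ is a finite set with
$|X|\ge2$ (for $|X|=1$ there is only one network), and every isomorphism of
trees or networks is required to fix each element of $X$.

\subsection{Trees}

An \emph{$X$-tree} is an undirected tree of maximum degree at most three whose
set of degree one vertices is $X$. Vertices of degree two are allowed, and are
never suppressed.

\subsection{Networks}

A \emph{phylogenetic network} $N$ on $X$ is a finite directed acyclic graph,
without parallel arcs, whose vertices are of four kinds according to their
(in-degree, out-degree): a single \emph{root} $(0,2)$, \emph{tree vertices}
$(1,2)$, \emph{reticulations} $(2,1)$, and \emph{leaves} $(1,0)$. The set of
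leaves is $X$, and the number of reticulations is $r(N)$. An arc ending at a
tree vertex or a leaf is a \emph{tree arc}. The network is \emph{tree-child}
\cite{CRV} if a tree arc starts at every vertex outside $X$.

Let $\RR_N$ be the collection of the $2^{r(N)}$ sets $R$ that consist of one
incoming arc for each reticulation. After deleting such a set, every vertex
other than the root has exactly one parent, so what remains is a spanning tree
$T_R$ directed away from the root. Each arc of $N$ lies in some $T_R$, and each
tree arc lies in all of them. The undirected trees underlying the $T_R$ are the
\emph{embedded spanning trees} of $N$, and $S(N)$ is the set of their
isomorphism classes. For a second network $N'$ we write $T'_{R'}$ for the tree
given by $R'\in\RR_{N'}$.

\section{Tree-child networks and their spanning trees}\label{s:tc}

We start with the only use of the hypothesis on the root, which is one
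direction of \cite[Lemma 3.1]{FM}.

\begin{lem}\label{l:Xtree}
Suppose that $N$ is a tree-child network on $X$ with no reticulation adjacent
to the root. Then every embedded spanning tree of $N$ is an $X$-tree.
\end{lem}

\begin{proof}
In $T_R$ the root keeps both of its arcs, and every other vertex outside $X$
keeps an incoming arc and an outgoing tree arc. So the vertices of degree one
are exactly those in $X$.
\end{proof}

The next theorem is the whole of the combinatorial stage. When $N'$ is also
tree-child, it is \cite[Theorem 3.5]{FM}.

\begin{thm}\label{t:match}
Suppose that $N$ and $N'$ are phylogenetic networks on $X$, and that $N$ is
tree-child. If $S(N)=S(N')$, then $N$ and $N'$ are isomorphic.
\end{thm}

\begin{proof}
Call a bijection $V(N)\to V(N')$ a \emph{match} if it is an isomorphism of
undirected trees from some $T_R$ to some $T'_{R'}$. Since $S(N)=S(N')$, every
$T_R$ and every $T'_{R'}$ occurs in this way. Consequently:
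\begin{itemize}
\item[(a)] the ends of any arc of $N$ are sent to neighbours in $N'$ by
\emph{some} match;
\item[(b)] the ends of any tree arc of $N$ are sent to neighbours in $N'$ by
\emph{every} match.
\end{itemize}

We claim that all matches send a given vertex $v$ of $N$ to the same vertex
$v'$. This holds for $v\in X$. Working upwards from the leaves, let $v\notin X$
and assume the claim for all proper descendants of $v$. Choose a tree arc
$(v,c)$. By (b), every match sends $v$ to a neighbour of $c'$. If $c$ is a
leaf, then $c'=c$ has only one neighbour, and we are done. Otherwise $c$ has
two children $a$ and $b$, and by (a) their images $a'$ and $b'$ are two
distinct neighbours of $c'$. A match is injective, so it sends $v$ to neither
of these. As $c'$ has at most three neighbours, only one possibility remains.
This proves the claim.

So there is just one match $\phi$, and it carries the undirected trees $T_R$
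onto the undirected trees $T'_{R'}$. Each network is the union of its trees,
and hence $\phi$ is an isomorphism of the undirected graphs underlying $N$ and
$N'$. It sends root to root, since in these graphs the root is the only vertex
of degree two. It therefore preserves directions too, because every $T_R$ and
every $T'_{R'}$ is directed away from the root.
\end{proof}

For $N'=N$ the proof shows that the identity is the only match, so that
different sets $R$ give non-isomorphic trees. Thus $|S(N)|=2^{r(N)}$ for every
tree-child network, which is \cite[Theorem 3.3]{FM}.

\section{The model on a tree}\label{s:tree}

Fix an alphabet $\Sigma$ with $q\ge2$ letters and, as in
\cite[Theorem 6.1]{FM}, a number $\mu\in(0,1/q)$. A \emph{character} is a map
$C:X\to\Sigma$. In the model $M(\mu)$ on a rooted tree $T$, the root receives a
uniformly random letter. Independently along each arc, the letter then changes
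to each of the other $q-1$ letters with probability $\mu$, and otherwise stays
the same. Let $P_T(C)$ be the probability that the letters on $X$ form the
character $C$.

The following fact is classical: it combines the Jukes--Cantor distance formula
with the reconstruction of a tree from its leaf distances \cite{Zaretskii}. We
include the proof.

\begin{lem}\label{l:tree}
Suppose that the undirected trees underlying $T$ and $T'$ are $X$-trees. If
$P_T=P_{T'}$, then these $X$-trees are isomorphic.
\end{lem}

\begin{proof}
Put $\theta=1-q\mu\in(0,1)$. An equivalent description of $M(\mu)$ is that each
arc copies the letter with probability $\theta$, and otherwise draws a fresh
uniform letter. Let $x,y\in X$ be joined in $T$ by a path with $d(x,y)$ edges.
If all of these edges copy, then $x$ and $y$ receive the same letter, and if
not, they receive independent uniform letters. Hence
\[
\Pr\{C(x)=C(y)\}=\tfrac1q+\bigl(1-\tfrac1q\bigr)\theta^{d(x,y)},
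\]
and so $P_T$ determines $d$ on $X$.

Now fix $z\in X$. An $X$-tree is the union of the paths from $z$ to the other
elements of $X$. The path to $x$ has $d(z,x)$ edges, and it shares with the
path to $y$ exactly its first $\frac12\bigl(d(z,x)+d(z,y)-d(x,y)\bigr)$ edges.
So $d$ determines the paths and how they are glued together, and hence the
$X$-tree.
\end{proof}

\section{The model on a network}\label{s:net}

Let $N$ be a network whose embedded spanning trees are all $X$-trees, and let
$p\in(0,1)$. The model $RM(\mu,p)$ generates an \emph{alignment}, that is, a
sequence of characters $(C_1,\dots,C_L)$, as follows. Choose $R_1\in\RR_N$
uniformly, and obtain $R_{i+1}$ from $R_i$ by switching the chosen arc at each
reticulation independently with probability $p$. Given $R_1,\dots,R_L$, draw
the characters independently, with $C_i$ distributed as $P_{T_{R_i}}$. (In
\cite{FM} it is also assumed that $|S(N)|=2^{r(N)}$. We have seen that
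tree-child networks satisfy this, but we shall not need it.)

Let $K$ be the transition matrix of the Markov chain $(R_i)$. It is the
$r(N)$-fold Kronecker power of
\[
\begin{pmatrix}1-p&p\\ p&1-p\end{pmatrix},
\]
a matrix of determinant $1-2p$. So \emph{$K$ is invertible when
$p\ne\frac12$}. For each character $C$, let $\Delta_C$ be the diagonal matrix
with entries $P_{T_R}(C)$, $R\in\RR_N$. Let $\pi$ be the uniform distribution
on $\RR_N$, written as a row, and let $\one$ denote a column of ones. Summing
over $R_1,\dots,R_L$ and using $K\one=\one$ gives
\begin{equation}\label{e:product}
\Pr\{(C_1,\dots,C_L)\mid N,RM(\mu,p)\}
=\pi\,(\Delta_{C_1}K)(\Delta_{C_2}K)\cdots(\Delta_{C_L}K)\,\one .
\end{equation}

Two networks are \emph{distinguished} under $RM(\mu,p)$ if they give different
probabilities to some alignment of some length. A class of networks is
\emph{identifiable} under $RM(\mu,p)$ if any two non-isomorphic members are
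distinguished.

\section{Main results}\label{s:main}

Recombination enters \eqref{e:product} only through the factors $K$. We now
cancel them.

\begin{thm}\label{t:trees}
Suppose that $N$ and $N'$ are phylogenetic networks on $X$ whose embedded
spanning trees are all $X$-trees. Let $\mu\in(0,1/q)$ and $p\in(0,1)$, with
$p\ne\frac12$. If $N$ and $N'$ are not distinguished under $RM(\mu,p)$, then
$S(N)=S(N')$.
\end{thm}

\begin{proof}
Using primes for the objects belonging to $N'$, form the block diagonal
matrices and the row vector
\[
\hat K=K\oplus K',\qquad \hat\Delta_C=\Delta_C\oplus\Delta'_C,\qquad
\sigma=(\pi,-\pi').
\]
Let $\B$ be the real algebra generated by the matrices $\hat\Delta_C\hat K$,
that is, the linear span of all their products, including the empty product
$I$. As the networks are not distinguished, \eqref{e:product} gives
\begin{equation}\label{e:zero}
\sigma B\one=0\qquad\text{for all }B\in\B .
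\end{equation}

Since $\sum_C\hat\Delta_C=I$, the sum of the generators is $\hat K$, and so
$\hat K\in\B$. This matrix is invertible, and by the Cayley--Hamilton theorem
its inverse is a polynomial in $\hat K$. Hence
$\hat\Delta_C=(\hat\Delta_C\hat K)\hat K^{-1}\in\B$ for every $C$. In
particular, $\B$ contains the diagonal matrix
\[
F=\prod_{R'\in\RR_{N'}}\ \sum_C\bigl(\hat\Delta_C-P_{T'_{R'}}(C)\,I\bigr)^2 .
\]
The diagonal entry of $F$ belonging to a tree $T$ of either network is
$\prod_{R'}\|P_T-P_{T'_{R'}}\|^2$, where $\|\cdot\|$ is the Euclidean norm. It
vanishes for the trees of $N'$, and so \eqref{e:zero} with $B=F$ reads
\[
2^{-r(N)}\sum_{R\in\RR_N}\ \prod_{R'\in\RR_{N'}}
\bigl\|P_{T_R}-P_{T'_{R'}}\bigr\|^2=0 .
\]
The summands are non-negative, so each is zero. Thus every $P_{T_R}$ equals
some $P_{T'_{R'}}$, and Lemma~\ref{l:tree} gives $S(N)\subseteq S(N')$. The
reverse inclusion follows by symmetry.
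\end{proof}

The main result is now immediate.

\begin{cor}\label{c:main}
Let $\mu\in(0,1/q)$ and $p\in(0,1)$, with $p\ne\frac12$. Then the class of
tree-child networks on $X$ with no reticulation adjacent to the root is
identifiable under $RM(\mu,p)$.
\end{cor}

\begin{proof}
Suppose that $N$ and $N'$ lie in the class and are not distinguished. By
Lemma~\ref{l:Xtree} we may apply Theorem~\ref{t:trees}, so $S(N)=S(N')$. By
Theorem~\ref{t:match}, $N$ and $N'$ are isomorphic.
\end{proof}

Although it is not needed for identifiability, the usual dimension count gives
an explicit alignment length. The next statement contains
\cite[Theorem 6.1 and Corollary 6.2]{FM}, and shows that for networks with
$\omega$ reticulations one may take there $L=2^{\omega+1}-1$ and any
$p\neq\frac12$.

\begin{cor}\label{c:length}
Let $N$, $N'$, $\mu$ and $p$ be as in Theorem~\ref{t:trees}, and put
$L=2^{r(N)}+2^{r(N')}-1$. If $N$ and $N'$ give the same distribution on
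alignments of length $L$, then $S(N)=S(N')$.
\end{cor}

\begin{proof}
Let $V_k\subseteq\mathbb R^{L+1}$ be spanned by the vectors $B\one$, where $B$
is a product of at most $k$ generators of $\B$. Then $\dim V_0=1$ and
$V_{k+1}=V_k+\sum_C\hat\Delta_C\hat KV_k$. So these spaces grow strictly until
they become constant, and $V_L$ contains them all. The two distributions agree
for length $L$, and by taking marginals for all shorter lengths, so $\sigma$
vanishes on $V_L$. By \eqref{e:product} the networks are not distinguished, and
Theorem~\ref{t:trees} applies.
\end{proof}

\section{Discussion}\label{s:disc}

The proof of Theorem~\ref{t:trees} uses nothing about the transition matrices
$K$ and $K'$ except that they are invertible. Corollary~\ref{c:main} therefore
holds, with the same proof, if each reticulation has its own switching
probability different from $\frac12$, even when these probabilities are unknown
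and differ between the two networks. This variant of the model was proposed in
\cite[Section 7]{FM}.

The condition on the root cannot simply be omitted. The description of
$RM(\mu,p)$ makes sense for the tree-child network on $\{x,y\}$ with arcs
$(\rho,u)$, $(\rho,v)$, $(u,v)$, $(u,x)$ and $(v,y)$, and exchanging $x$ and
$y$ gives a non-isomorphic network. With two leaves, however, $P_T(C)$ depends
on $C$ only through whether $C(x)=C(y)$. The exchange thus leaves every matrix
in \eqref{e:product} unchanged, and the two networks are not distinguished.

Finally, at $p=\frac12$ the sites are independent and $K$ has rank one, so an
alignment reveals only the average of the distributions $P_{T_R}$. Neither the
small-$p$ argument of \cite{FM} nor ours treats this value. We do not know
whether that average determines the network for every $\mu\in(0,1/q)$.

\end{document}
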